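# The Exact Consistency Threshold for Estimating Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Lipschitz additive property of a distribution over $k$ symbols can be estimated consistently from $n\gg k/\log k$ samples. We determine the corresponding threshold for a basic non-additive property, the optimal transport cost. Consistent estimation for all bounded costs is possible if and only if $n$ eventually exceeds $k/\log\log\cdots\log k$ for every fixed number of logarithms. More precisely, if it takes $h$ logarithms to bring $k$ down to $k/n$, then the min-max error lies between $e^{-O(h+1)}$ and $O((h+1)^{-1/2})$. The lower bound holds for the earth mover's distance to a known distribution, under a metric with only two nonzero distances. The upper bound is attained in polynomial time. The same threshold governs the distance to monotonicity over partial orders.

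## 1 Introduction

Write $\Delta_k$ for the set of distributions on $[k]=\{1,\dots,k\}$. In property estimation, one observes i.i.d. samples from unknown members of $\Delta_k$ and must approximate a known function of them.

The best understood properties are the *additive* ones, $\sum_i f_i(p_i)$. Learning $p$ in $\ell_1$ takes order $k$ samples, yet entropy and distance to uniformity take only order $k/\log k$ [1, 2, 3]. Hao and Orlitsky [4] showed that $O(k/(\varepsilon^2\log k))$ samples suffice for every Lipschitz additive property. They asked for similarly general results on divergences between unknown distributions and on testing.

Both directions lead to properties that are not additive. The *optimal transport cost* for a matrix $c\in[0,1]^{k\times k}$ is
$$\mathrm{OT}_c(p,q)=\min\Big\{\sum_{i,j}c_{ij}\pi_{ij}:\ \pi\text{ is a coupling of }p\text{ and }q\Big\}.$$
For a metric $c$ this is the earth mover's distance, and for the discrete metric it is total variation. The *distance to monotonicity* for a partial order $\prec$ on $[k]$ is
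$$\mathrm{Mon}_\prec(p)=\min\{\|p-g\|_1:\ g\in\mathbb R^k,\ g_u\le g_v\text{ whenever }u\prec v\}.$$
We determine how much easier these are to estimate than the distributions are to learn.

### 1.1 Problem formulation and prior results

**Min-max error.** The estimator knows $c$ and receives $n$ samples from each of $p$ and $q$. Define
$$R(k,n)=\sup_{c}\ \inf_{\hat f}\ \sup_{p,q\in\Delta_k}\mathbb E|\hat f-\mathrm{OT}_c(p,q)|.$$
Define $R_{\rm mon}(k,n)$ likewise, with a supremum over partial orders.

**Height.** Logarithms are natural, and $\log^{(j)}$ and $\exp^{(j)}$ denote $j$-fold iterates. For $1\le n\le k$, set
$$h(k,n)=\min\{j\ge0:\ \exp^{(j)}(k/n)\ge k\}.$$
Thus $h(k,n)\le h(k,k)=\log^*k$. Constants denoted by $C$ are absolute and may change between statements.

**Prior results.** At constant accuracy, total variation takes $\Theta(k/\log k)$ samples [1, 3]. Do Ba, Nguyen, Nguyen and Rubinfeld [5] estimate the earth mover's distance on grids and trees. For metric spaces with covering numbers of order $r^{-d}$, $d>2$, Niles-Weed and Rigollet [6] prove a lower bound of order $(n\log n)^{-1/d}$, against the plug-in rate $n^{-1/d}$. Aliakbarpour et al. [7] prove an $\Omega(k/\log k)$ lower bound for testing monotonicity and match it on bounded-degree bipartite orders. For arbitrary costs at constant accuracy, the best published bounds we know are $\Omega(k/\log k)$ and $O(k)$.

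### 1.2 Existing methods

**Polynomial approximation.** The estimators of [2, 3, 4] remove bias one symbol at a time. In transport, the contribution of a symbol depends on the whole optimal coupling, so there is no univariate function to approximate.

**Moment matching.** The usual lower bounds draw the probabilities independently from two priors with equal low-order moments. This yields a denominator $\log k$. We instead use moment matching recursively, with strongly dependent probabilities.

## 2 New methodology

Both properties reduce to one question. A bipartite graph is known, a vertex set $S$ is partly observed, and one wants the value of a maximum matching inside $S$.

**High-level idea.** For the lower bound, we construct a graph of size $\exp(O(\log^6D))$ and two laws for $S$ that agree on every $D$ vertices. Their expected matching sizes differ by a constant fraction of the graph. Next, the unmatched vertices of such a graph can stand in for one vertex of a larger graph. If each stand-in leaks $\beta$ in total variation, the larger graph can contain about $1/\beta$ of them, and it leaks only
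$$\exp\big(-\exp\big(\Omega(\log^{1/6}(1/\beta))\big)\big).$$
Each repetition costs a constant factor in accuracy and adds a level to a tower of exponentials.

For the upper bound, we use samples to find bounded-degree subgraphs on which a matching algorithm makes progress. The state of the algorithm at each vertex then depends on few symbols and can be estimated. Every phase adds a constant number of levels to a tower.

## 3 Implications and new results

The following results derive from Theorems 4 and 5 in the next two sections.

### Implication 1: Optimal transport

**Theorem 1.** For all $k\ge2$ and $1\le n\le k$, with $h=h(k,n)$,
$$e^{-C(h+1)}\le R(k,n)\le\frac{C}{\sqrt{h+1}}.$$
The lower bound holds with $q$ known and $c$ a metric with values in $\{0,\frac12,1\}$. The upper bound is attained in polynomial time.

Both bounds vanish exactly when $h\to\infty$. Hence, for any sequence $n=n(k)$,
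$$R(k,n)\to0\quad\Longleftrightarrow\quad\text{for every }L,\ \ n>\frac{k}{\log^{(L)}k}\ \text{ for all large }k.$$
In particular, neither $k/\log\log k$ nor $k/\log\log\log k$ samples suffice for consistency. For each small fixed $\varepsilon$ and all large $k$, the least $n$ with $R(k,n)\le\varepsilon$ satisfies
$$\frac{k}{\log^{(\Omega(\log(1/\varepsilon)))}k}\ \le\ n\ \le\ \frac{k}{\log^{(O(1/\varepsilon^2))}k}.$$

With $n=k$ samples, Lipschitz additive properties have error $O(1/\sqrt{\log k})$. For transport, reaching error $\varepsilon$ with $k$ samples requires $k$ to be a tower of exponentials of height $\Omega(\log(1/\varepsilon))$.

### Implication 2: Distance to monotonicity

**Theorem 2.** The two bounds of Theorem 1 also hold for $R_{\rm mon}(k,n)$. Hence it has the same consistency threshold.

### Implication 3: Spaces of finite covering dimension

**Theorem 3.** For every integer $d>2$ there is a compact metric space, with covering numbers $\Theta(r^{-d})$ for $r\le1$, on which the min-max error of estimating the earth mover's distance is at least $n^{-1/d}e^{-C(\log^*n+1)}$ for every $n$.

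So in the metric generality of [6], the plug-in rate is optimal up to a factor $e^{O(\log^*n)}$. The theorem makes no claim about the Euclidean cube.

**Outline.** Section 4 constructs the hard instances, Section 5 describes the estimator, and Section 6 concludes. All proofs are in the appendices.

## 4 Hiding the size of a matching

### 4.1 Problem formulation

For a vertex set $S$ of a graph, let $\nu(S)$ be the maximum size of a matching inside $S$. A subscript names the graph when needed.

A *gadget* is a bipartite graph with $s$ vertices and sides $V^+,V^-$, together with two laws $\mu_0,\mu_1$ for a set $S$ of *present* vertices. Each vertex must have the same probability of being present under both laws.

- Its *gap* is $|\mathbb E_1\nu(S)-\mathbb E_0\nu(S)|/s$.
- It has *order $D$* if $\mu_0$ and $\mu_1$ agree on every set of at most $D$ vertices. This is bounded indistinguishability in the sense of [8].
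- A *$\gamma$-view* selects each vertex independently with probability $\gamma$ and reports the selected vertices and whether each is present. The *$\gamma$-leak* is the total variation distance between the two laws of the view.

### 4.2 Gadget construction

#### Step 1: Matching moments

**Lemma 1.** There is an absolute $c_0>0$ such that for every integer $r\ge2$ there are random variables $U_0,U_1\in\{0,\dots,r^2\}$ with equal moments up to order $r$, mean at most $1/6$, and
$$\Pr(U_0=0)-\Pr(U_1=0)=c_0.$$

This is a variant of Špalek's dual polynomial for OR [9].

#### Step 2: A small graph of high order

The matching size should count how many of several random sets are nonempty, while each vertex inspects few elements of each set. The points and axis-parallel lines of $[Q]^Q$ would do this, but that graph is too large to produce a tower. We compress it using shifts in nearly orthogonal directions, an idea from the Ruzsa–Szemerédi graphs of Fischer et al. [10]. Related point–line graphs appear in streaming lower bounds [11].

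Given $D\ge2$, let $\ell$ be the least multiple of $4$ with $Q:=2^\ell\ge D^4$. Choose a prime $F\in[256\ell^2,512\ell^2]$. As in [12], let $T_1,\dots,T_Q\subset\mathbb F_F^2$ be the graphs of distinct polynomials of degree less than $\ell$. Then $|T_i|=F$, and $|T_i\cap T_j|<\ell$ for $i\ne j$.

Let $\Omega$ be the group of arrays indexed by $\mathbb F_F^2$ with entries in $\mathbb Z/2F\mathbb Z$. For $y\in\Omega$, define
$$b_j(y)=\mathbf 1\Big\{\sum_{x\in T_j}y_x\in\{F,\dots,2F-1\}\Big\}.$$

A *point* is a pair $(y,w)$ with $y=(y^1,\dots,y^\ell)\in\Omega^\ell$ and $w\in\{0,1\}^\ell$. Its $j$th *address* is
$$a_j(y,w)=(b_j(y^1),\dots,b_j(y^\ell)).$$
The *line* with direction $i\in[Q]$ and base $y\in\Omega^\ell$ consists of the $Q$ points
$$\big((y^t+w_t\mathbf 1_{T_i})_{t\le\ell},\ w\big),\qquad w\in\{0,1\}^\ell.$$
It is *good* if, for every $j\neq i$, the address $a_j$ takes at most $Q^{1/4}$ values on it.

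Let $\Gamma_D$ be the point–line incidence graph. Under $\mu_b$, draw independent sets $Z_1,\dots,Z_Q\subseteq\{0,1\}^\ell$. Each has size distributed as $U_b$, with $r=\sqrt Q$, and is uniform given its size.

- A point is present if $a_j\in Z_j$ for some $j$.
- A line of direction $i$ is present if it is good and none of its points has $a_j\in Z_j$ for any $j\ne i$.

**Lemma 2.** $\Gamma_D$ is a gadget of order $D$, with gap at least $c_1:=c_0/8$ and at most $\exp(C\log^6D)$ vertices.

#### Step 3: Replacing vertices by gadgets

The *surplus* of a vertex set is $d(S)=|S\cap V^+|-\nu(S)$. Given a gadget $\mathcal G$, name its laws so that $\mathbb E_1d\ge\mathbb E_0d$.

A *unit* consists of $m$ disjoint copies of $\mathcal G$ and $\lceil m\mathbb E_0d\rceil$ extra vertices that are always present. The $V^+$-vertices of the copies are called *exposed*. Every extra vertex is joined to every exposed vertex. In *state* $b$, the copies are drawn independently from $\mu_b$.

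Replace each vertex of $\Gamma_D$ by a unit. Replace each edge by a complete bipartite graph between the exposed vertices of its two units. The result is bipartite, after reversing the sides of the units on one side of $\Gamma_D$. To define its two laws, draw a presence vector $z$ from the corresponding law of $\Gamma_D$, and independently draw each unit $v$ in state $z_v$.

**Lemma 3.** Suppose $\mathcal G$ has $s$ vertices, gap at least $g$, and $\gamma$-leak at most $\beta$. Let $\Gamma_D$ have $N$ vertices, and put $\kappa=c_1/4$. If $m\ge(\kappa g)^{-2}$ and $Nm\beta\le1/e$, the new gadget has at most $2Nms$ vertices, gap at least $\kappa g$, and $\gamma$-leak at most $e^{-D}$.

### 4.3 Final gadget and its characterization

**Theorem 4.** There are absolute constants $C_1,k_0$ with the following property. Let $k\ge k_0$, $1\le n\le k$, $L=h(k,n)+1$, and $\gamma=e^{-C_1L}n/k$. Then some gadget has at most $k^{1/4}$ vertices, gap at least $e^{-C_1L}$, and $\gamma$-leak at most $k^{-2}$.

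## 5 A unified approach to estimating hidden matchings

Let $X\in\mathbb Z_{\ge0}^k$ be unknown, with *labels* $x_i=\min(X_i,B)$ for an integer $B\ge1$. A *look of rate $\gamma$* is a vector of independent $\mathrm{Bin}(X_i,\gamma)$ variables. In the applications, $X$ is the histogram of a large sample that we do not have, as in data amplification [13].

We are given a bipartite graph $G=(V,E)$ with weights $w_e\in[0,1]$. Membership of each vertex in a set $S$ is either known or a known function of one label. Let $\mathrm{OPT}$ be the maximum weight of a matching inside $S$.

**Theorem 5.** There are absolute constants $C,P_0$ with the following property. Let $K\ge1$ and $P\ge\max(P_0,K,B)$ be integers. Suppose that $|V|\le Pk$, each label controls at most $P$ vertices, and $k\ge\exp^{(3K^2+3)}(P)$. From $P^{16}$ independent looks of rate $P^{-17}$, one can compute in polynomial time an estimate with
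$$\mathbb E|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le C\,\frac{\nu(S)+k}{K}.$$

**Discussions.** The estimator has three parts.

1. Functions of few labels are estimated by a smoothed Good–Toulmin series [14].
2. A sparse subgraph retaining a constant fraction of the matching is learned by an energy argument in the style of weak regularity [15]. The subgraph approximates a matching kernel [16].
3. Price updates turn the constant factor into a small additive error, as in primal–dual matching algorithms [17].

Local algorithms were used to estimate matching size in [18], and to control dependence in stochastic matching in [19].

## 6 Conclusion and future directions

We found the consistency threshold for optimal transport and for distance to monotonicity. At fixed accuracy, both can be estimated with fewer samples than learning requires, but the saving is an iterated logarithm whose depth grows as the error decreases.

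We have not determined that depth, which lies between $\Omega(\log(1/\varepsilon))$ and $O(1/\varepsilon^2)$. It would also be useful to characterize the costs for which the $k/\log k$ bound survives.

## A Outline for appendices

Appendix B proves Lemmas 1–3 and Theorem 4. Appendix C proves Theorem 5. Appendix D deduces Theorems 1–3.

## B Proof of Theorem 4: Hiding the size of a matching

### B.1 Ancillary results

*Proof of Lemma 1.* Let $\mathcal X=\{0,1,4,\dots,r^2\}\cup\{2,3\}$ and
$$\psi(x)=\frac{\prod_{y\in\mathcal X\setminus\{0\}}(0-y)}{\prod_{y\in\mathcal X\setminus\{x\}}(x-y)},\qquad x\in\mathcal X.$$
These are scaled divided-difference weights on $r+3$ nodes. Hence $\sum_x\psi(x)x^l=0$ for $0\le l\le r$, and $\psi(0)=1$. For $1\le j\le r$,
$$|\psi(j^2)|=\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\cdot\frac{6}{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$
For $x\in\{2,3\}$ we have $|\psi(x)|\le3/\prod_{j=1}^r|1-x/j^2|$. This is bounded, because the product has no zero factor and a nonzero limit. Thus $\sum_x(1+x)|\psi(x)|\le C_0$ for an absolute $C_0$.

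Put $c_0=1/(6C_0)$. The measures $c_0\psi^+$ and $c_0\psi^-$ have equal mass, at most $1/6$. Complete both to probability measures by adding the same atom at $0$. These are the laws of $U_0$ and $U_1$. ∎

**Lemma 4.** Let two laws of $z\in\{0,1\}^N$ agree on every set of at most $D$ coordinates. Given $z$, observe independent $Y_v\sim\mathcal Q_{z_v}$, where $\mathrm{TV}(\mathcal Q_0,\mathcal Q_1)\le\beta\le1/(eN)$. Then the two laws of $Y$ are within $e^{-D}$ in total variation.

*Proof.* Write $\mathcal Q_b=(1-\beta)\mathcal R+\beta\mathcal R_b$ with probability measures $\mathcal R,\mathcal R_0,\mathcal R_1$. The set $I$ of coordinates drawn from the second component is independent of $z$. Given any $I$ with $|I|\le D$, the two laws of $Y$ coincide. Finally, $\Pr(|I|>D)\le(N\beta)^{D+1}$. ∎

### B.2 Proof of Lemma 2

**Size.** For each $i$, the lines of direction $i$ partition the points. There are $M=Q|\Omega|^\ell$ points and $M$ lines, and $\log M=O(\ell F^2\log F)=O(\log^6D)$.

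**Addresses on a line.** Adding $\mathbf 1_{T_i}$ always flips $b_i$. So $a_i$ maps each line of direction $i$ bijectively onto $\{0,1\}^\ell$.

For $j\ne i$, adding $\mathbf 1_{T_i}$ flips $b_j$ on a fraction $|T_i\cap T_j|/F\le1/(256\ell)$ of $\Omega$. Let $n_j$ be the number of values of $a_j$ on a uniformly random line of direction $i$. Then $\log_2n_j$ counts the flips among $\ell$ independent coordinates, so
$$\mathbb En_j\le\mathbb En_j^8\le\Big(1+\frac{255}{256\ell}\Big)^\ell\le e.$$
By Markov's inequality and a union bound, the fraction of lines that are not good is at most $Q\cdot e/Q^2\le1/4$.

**Order.** The probability that $Z_j$ contains $l$ specified addresses is the expectation of a degree-$l$ polynomial in $U_b$. Hence the law of $Z_j$ restricted to any $\sqrt Q$ addresses does not depend on $b$. The presence of a vertex depends on at most $Q^{1/4}$ fixed addresses in each $Z_j$. Since $D\le Q^{1/4}$ and the $Z_j$ are independent, the two laws agree on any $D$ vertices.

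**Gap.** Consider a present point on a present line of direction $i$. Then $i$ is the unique index with $a_i\in Z_i$, so the point lies on no other present line. The line contains exactly $|Z_i|$ present points. The induced graph is therefore a disjoint union of stars, and
$$\nu(S)=\sum_i\mathbf 1\{Z_i\ne\emptyset\}\cdot\#\{\text{present lines of direction }i\}.$$
The two factors in each term are independent, and the second has the same mean under both laws.

Each address belongs to $Z_j$ with probability at most $1/(6Q)$. By a union bound, the expected number of present lines is at least $M(1-1/4-e/6)\ge M/4$. Lemma 1 now gives a gap of at least $(c_0M/4)/(2M)=c_0/8$. ∎

### B.3 Proof of Lemma 3

A unit has at most $2ms$ vertices, which gives the size bound. Each vertex has the same presence probability in both states, so the construction is a gadget. The views of a unit in its two states are within $m\beta$ in total variation, and Lemma 4 gives the leak bound. It remains to bound the gap.

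**Surplus of a unit.** Put $W=m(\mathbb E_1d-\mathbb E_0d)$. Since $|S\cap V^+|$ has the same mean under both laws, $W\ge mgs$. If the copies in unit $v$ have present sets $S_1,\dots,S_m$, the unit has surplus
$$d_v=\Big(\sum_{j\le m}d(S_j)-\lceil m\mathbb E_0d\rceil\Big)^+.$$
Given $z$, the summands are independent and lie in $[0,s]$. Therefore
$$\mathbb E|d_v-Wz_v|\le\tfrac12\sqrt m\,s+1\le\sqrt m\,s.\tag{1}$$

**Matching size.** For a vector $a\ge0$, let $\Phi(a)$ be the largest total weight of a nonnegative edge weighting of $\Gamma_D$ with load at most $a_v$ at each vertex $v$. The function $\Phi$ is homogeneous and satisfies
$$\Phi(a')\le\Phi(a)+\sum_v(a'_v-a_v)^+.\tag{2}$$
For integral $a$ it has an integral optimizer, because $\Gamma_D$ is bipartite.

Let $\nu_v$ be the maximum matching size within unit $v$. We claim that
$$\nu(S)=\sum_v\nu_v+\Phi(d).\tag{3}$$
For "$\ge$", take a maximum matching in each unit. It leaves $d_v$ present exposed vertices free, and these realize an integral optimizer of $\Phi(d)$.

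For "$\le$", suppose a matching uses $a_v$ vertices of unit $v$ in edges between units. It has at most $\nu_v-(a_v-d_v)^+$ edges inside that unit, and at most $\Phi(a)$ edges between units. Now apply (2).

The first sum in (3) has the same mean under both laws, as each $z_v$ has the same marginal. By (1) and (2), $\mathbb E|\Phi(d)-W\Phi(z)|\le N\sqrt m\,s$. So the two means of $\nu(S)$ differ by at least
$$Wc_1N-2N\sqrt m\,s\ge Nms\,(c_1g-2/\sqrt m)\ge Nms\,c_1g/2.$$
Dividing by $2Nms$ completes the proof. ∎

### B.4 Iterating the construction

Put $t=k/n$, $Y=C_1L$ and $m=\lceil\kappa^{-2L}\rceil$. Define
$$y_0=k,\qquad y_{j+1}=\max(\log y_j,Y),\qquad D_j=\lceil y_j^7\rceil.$$
For $1\le j\le L$, let $N_j$ be the size of $\Gamma_{D_j}$. Lemma 2 gives $\log N_j\le C\log^6y_j\le Cy_{j+1}^6$. Since $\log m=O(L)$, a sufficiently large $C_1$ ensures
$$2emN_j\le\exp(y_{j+1}^7),\qquad eN_L\le e^{y_L},\qquad\kappa\ge e^{-C_1}.\tag{4}$$

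From $k\le\exp^{(L-1)}(t)$, induction gives $y_{L-1}\le\max(t,Y)$, and then $y_L\le\max(\log t,Y)$. Hence $eN_L\le te^Y=1/\gamma$. By Lemma 4, $\Gamma_{D_L}$ has $\gamma$-leak at most $e^{-D_L}$.

Starting from this gadget, apply Lemma 3 with $\Gamma_{D_{L-1}},\dots,\Gamma_{D_1}$ in turn. The gap before each step is at least $\kappa^{L-1}$, so $m$ is large enough. The condition $N_jme^{-D_{j+1}}\le1/e$ follows from (4).

The final gadget has gap at least $\kappa^L\ge e^{-C_1L}$ and leak at most $e^{-D_1}\le\exp(-\log^7k)$. The sequence $y_1,y_2,\dots$ is nonincreasing, so the size is at most
$$\prod_{j=1}^L2mN_j\le\exp(Ly_2^7).$$
Here $y_2=\max(\log\log k,Y)$ and $L\le\log^*k+1$. The size is therefore $k^{o(1)}$, uniformly in $n$. ∎

## C Proof of Theorem 5: Estimating hidden matchings

In this appendix $\gamma=P^{-17}$, and $X$ is fixed.

### C.1 Estimating local functions

A family $(\varphi_v)$ of functions of the label vector is *$J$-local* if each $\varphi_v$ depends only on a known set $I_v$ of at most $J$ labels, and each label belongs to at most $J$ of these sets.

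**Lemma 5.** Let $(\varphi_v)$ be a known $J$-local family with values in $[0,1]$, where $J\ge P$. One look yields estimates $\hat\varphi_v$, each with bias at most $P^{-13}$ in absolute value, whose covariance matrix has operator norm at most $\exp(J^C)$.

*Proof.* We first estimate one label. Let $R$ be a positive integer and $\omega=(1-\gamma)(1-u)$. For $0\le a<B$, define $g_a$ by
$$G_a(u)=\sum_jg_a(j)u^j=\gamma u^a(1+\omega+\dots+\omega^{R-1})^{a+1}.$$
Then $|g_a|\le2^{RB}$. Substitute $u=\gamma z/(1-(1-\gamma)z)$, so that $1-\omega=\gamma/(1-(1-\gamma)z)$ and $u=z(1-\omega)$. Summing the negative binomial series gives
$$\sum_{N\ge0}z^N\,\mathbb Eg_a(\mathrm{Bin}(N,\gamma))=\frac{G_a(u)}{1-(1-\gamma)z}=z^a(1-\omega^R)^{a+1}$$
for $|z|<1/(1-\gamma)$. On the unit circle,
$$|\omega|^2=\frac{(1-\gamma)^2|1-z|^2}{\gamma^2+(1-\gamma)|1-z|^2}\le1-\gamma.$$
Cauchy's estimate shows that, for every $N$,
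$$|\mathbb Eg_a(\mathrm{Bin}(N,\gamma))-\mathbf 1\{N=a\}|\le(1+e^{-\gamma R/2})^B-1.$$

Let $\xi_i(a)$ be $g_a$ applied to coordinate $i$ of the look, and put $\xi_i(B)=1-\sum_{a<B}\xi_i(a)$. Set $\beta=P^{-13}/(2J)$ and $R=\lceil(2/\gamma)\log(4B^2/\beta)\rceil$. Then $\mathbb E\xi_i$ is within $\beta$ in $\ell_1$ of the indicator vector of $x_i$, and $\|\xi_i\|_1\le\exp(J^{C})$.

Define
$$\hat\varphi_v=\sum_{a\in\{0,\dots,B\}^{I_v}}\varphi_v(a)\prod_{i\in I_v}\xi_i(a_i).$$
By independence, its bias is at most $(1+\beta)^J-1\le P^{-13}$. Each $\hat\varphi_v$ is bounded by $\exp(J^{C+1})$, and each row of the covariance matrix has at most $J^2$ nonzero entries. This bounds the operator norm. ∎

### C.2 Learning a sparse subgraph

**Lemma 6.** Let $G$ be a known graph on $M$ vertices, $S$ an unknown vertex set, $0<\eta\le1/2$, and $\sigma\ge1$. Suppose we receive $R=\lceil3\eta^{-4}\rceil$ independent estimates of $\mathbf 1_S$, each with coordinatewise bias at most $\eta^4/9$ and covariance at most $\sigma^2I$. Then we can find $H\subseteq G$ of maximum degree at most $3R\sigma^2\eta^{-4}$ with
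$$\mathbb E\big(\nu_G(S)-10\nu_H(S)\big)^+\le10\eta M.$$

*Proof.* Put $d_0=3\sigma^2\eta^{-4}$ and $\Delta=\eta d_0\ge4$. Maintain a vector $z\in[0,1]^M$, initially zero. In each of $R$ rounds, choose an edge-maximal subgraph $H'\subseteq G$ subject to
$$\mathrm{load}(v):=\sum_{u\in N_{H'}(v)}(z_u+\eta)\le\Delta\quad\text{for all }v.$$
Its degrees are at most $d_0$. Let $A$ be its adjacency matrix divided by $d_0$. Using a fresh estimate $\hat s$, replace $z$ by the projection of $z+A^2(\hat s-z)$ onto $[0,1]^M$. Output the union $H$ of the $R$ subgraphs.

**Some round is accurate.** We have $\|A\|\le1$ and $\operatorname{tr}A^4\le\operatorname{tr}A^2\le M/d_0$. Write $e=\mathbf 1_S-z$. Before projection, the next error vector is
$$(I-A^2)e-A^2(\hat s-\mathbf 1_S).$$
The first term has squared norm at most $\|e\|^2-\|Ae\|^2$. Since $\|e\|\le\sqrt M$, the bias of $\hat s$ adds at most $\eta^4M/3$ to the expected squared norm. Its variance adds at most $\sigma^2M/d_0=\eta^4M/3$. Projection does not increase the error.

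Telescoping shows that the average of $\mathbb E\|Ae\|^2$ over the rounds is at most $\eta^4M$. So the minimum $\zeta$ of $\|Ae\|/\sqrt M$ over the rounds satisfies $\mathbb E\zeta\le\eta^2$.

**That round retains a large matching.** Fix a minimizing round. Let $s(v)$ be the number of $H'$-neighbors of $v$ in $S$. Then
$$\sum_v\Big|s(v)-\sum_{u\in N_{H'}(v)}z_u\Big|=d_0\|Ae\|_1\le\mathcal E:=\Delta M\zeta/\eta.$$
Hence $\sum_{v\in U}s(v)\le\Delta|U|+\mathcal E$ for every set $U$. Take $U$ first to be the endpoints of a maximum matching of $H'[S]$, which cover its edges, and then to be all vertices. This gives
$$\sum_{v\in S}s(v)\le4\Delta\nu_{H'}(S)+2\mathcal E,\qquad\sum_{v\in S}\deg_{H'}(v)=\sum_vs(v)\le\Delta M+\mathcal E.$$
Consequently,
$$\sum_{v\in S}\mathrm{load}(v)\le4\Delta\nu_{H'}(S)+4\mathcal E+\eta\Delta M.$$
By maximality, every edge of $G\setminus H'$ has an endpoint with load greater than $\Delta-2\ge\Delta/2$. Counting such vertices in $S$ gives
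$$\nu_G(S)\le9\nu_{H'}(S)+2M(\eta+4\zeta/\eta).$$
The last term has expectation at most $10\eta M$. ∎

### C.3 Estimator construction

Put $W_e=\lfloor Kw_e\rfloor$, and let $\mathrm{OPT}_W$ be the optimum for these weights. Then $|\mathrm{OPT}_W/K-\mathrm{OPT}|\le\nu(S)/K$.

We run $T=K^2$ phases with integer prices $\pi_v$, initially zero. The *excess* of an edge $uv$ is $W_{uv}-\pi_u-\pi_v$. The estimator does not know the prices. It maintains them as known functions of the unknown label vector. Each phase has three steps.

1. For $1\le j\le K$, form the known graph $G_j$ on $V\times\{0,\dots,K+18\}$ that joins $(u,a)$ to $(v,b)$ when $uv\in E$ and $W_{uv}-a-b\ge j$. Let $S'=\{(v,\pi_v):v\in S\}$. Using fresh looks and Lemma 5, apply Lemma 6 to $G_j$ and $S'$ with $\eta=P^{-3}$. This gives $H_j\subseteq G_j$.
2. Let $d$ be an integer bounding the degrees of all $H_j$, and properly color the edges of each with $2d$ colors. Process $H_K,\dots,H_1$ in order, one color class at a time. Select an edge if both endpoints lie in $S'$ and are still unmatched. This defines a matching $\mathcal M$ inside $S$.
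3. Add $19$ to the price of each matched vertex. Subtract $1$ from every other positive price.

A vertex is matched only when its price is below $K$, so prices never exceed $K+18$.

For phase $t$, using the prices before the update, define
$$\Lambda_t=\sum_v\pi_v+20\sum_{e\in\mathcal M_t}\mathrm{excess}(e),\qquad\bar\Lambda=\frac1T\sum_t\Lambda_t.$$
Splitting each excess between its endpoints writes $\bar\Lambda/K=30\sum_v\varphi_v(x)$ with $\varphi_v\in[0,1]$. Use one more look to output $30\sum_v\hat\varphi_v$. The total number of looks is $3K^3P^{12}+1\le P^{16}$.

### C.4 Bounding the locality

Condition on the looks used before a phase. Suppose the vertex histories (presence, prices and excesses so far) form a $J$-local family with $J\ge P$. Initially this holds with $J=P$.

The indicators of $S'$ are then $2PJ$-local. Since $P^{-13}\le\eta^4/9$, Lemmas 5 and 6 apply and give $d\le\exp(J^C)$.

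The projection of $\bigcup_jH_j$ to $V$ has degree at most $2P^2d$, and step 2 takes $2dK$ rounds. So the new history of a vertex depends only on the old histories in a ball of at most $(2P^2d+1)^{2dK}$ vertices. Since distance is symmetric, both locality parameters grow by at most this factor. For large $P_0$, the new family is $\exp^{(3)}(J)$-local.

After all phases we may take $J=\exp^{(3K^2)}(P)\le\log^{(3)}k$. The covariance bound for the last look is then at most $\log k$. The expected error in estimating $\bar\Lambda/K$ is at most
$$30\big(P^{-13}|V|+\sqrt{|V|\log k}\big)=O(k/K).$$
All degrees and all tables of local functions have size at most $\log k$, so the running time is polynomial.

### C.5 Bounding the approximation error

**From below.** After $H_j$ is processed, the matched vertices cover all edges of $H_j[S']$. So $\mathcal M_t$ contains at least $\nu_{H_j}(S')/2$ edges of excess at least $j$. On the other hand, summing the positive excesses along an optimal matching gives
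$$\sum_j\nu_{G_j}(S')\ge\mathrm{OPT}_W-\sum_v\pi_v.$$
It follows that
$$\Lambda_t\ge\mathrm{OPT}_W-\sum_j\big(\nu_{G_j}(S')-10\nu_{H_j}(S')\big)^+.$$
Each $G_j$ has at most $2P^2k$ vertices. By Lemma 6, the last sum has expectation at most $20kK/P\le20k$.

**From above.** Let $\delta_v^t$ be the change in the price of $v$ in phase $t$. Then
$$\Lambda_t=20\,W(\mathcal M_t)-\sum_v\pi_v^t\delta_v^t.$$
Suppose $v$ is matched in $n_v$ phases. Its price decreases at most $19n_v$ times. Telescoping the squared price gives
$$-\sum_t\pi_v^t\delta_v^t\le\tfrac12\sum_t(\delta_v^t)^2\le190\,n_v,$$
and $\sum_vn_v\le2T\nu(S)$.

The final price of $v$ is at least $20n_v-T$, so $20n_v\le T+K+18$. Thus $20\sum_t\mathbf 1_{\mathcal M_t}/(T+K+18)$ is a fractional matching. As $G$ is bipartite, its weight is at most $\mathrm{OPT}_W\le K\nu(S)$. Therefore
$$\bar\Lambda\le(1+19/K)\,\mathrm{OPT}_W+380\,\nu(S)\le\mathrm{OPT}_W+399\,\nu(S).$$

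Dividing both bounds by $K$ and adding the rounding and estimation errors proves Theorem 5. ∎

## D Proofs of other theorems

We use one published fact. For $x\in\mathbb R_{\ge0}^k$, let $\nu_\tau(x)$ be the maximum number of disjoint pairs $u\prec v$ with $x_u\ge\tau>x_v$. Then
$$\mathrm{Mon}_\prec(x)=\int_0^\infty\nu_\tau(x)\,d\tau.\tag{5}$$
The Boolean case is in [10], and the decomposition into thresholds is in [20].

### D.1 Lower bounds in Theorems 1 and 2

For bounded $k$, a two-point argument suffices. The distributions $(\frac12,\frac12)$ and $(\frac12+\frac1{2k},\frac12-\frac1{2k})$ have $n$-sample laws within $1/2$ in total variation. Their property values differ by at least $1/(2k)$, both for the discrete metric with $q=(\frac12,\frac12)$ and for the order $1\prec2$. So assume $k$ is large.

**The distributions.** Take the gadget of Theorem 4, of size $s$. Form $r=\lfloor(k-1)/(3s)\rfloor\ge\sqrt k$ disjoint copies, with total vertex set $V$, so that $k/4\le|V|\le(k-1)/3$. Under hypothesis $b$, draw the copies independently from $\mu_b$, obtaining $S\subseteq V$.

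The alphabet is $(V\times\{0,1\})\sqcup V\sqcup\{*\}$, padded with unused symbols. Put $\theta=e^{-C_1L}/80$. Both $p$ and $q$ give mass $1-\theta$ to $*$. For each $v\in V$, let
$$p\big((v,\mathbf 1_S(v))\big)=q(v)=\theta/|V|.$$
Note that $q$ does not depend on $S$.

**The metric.** For each edge $uv$ with $u\in V^+$ and $v\in V^-$, place $(u,1)$ at distance $1/2$ from $v$. For each $v\in V^-$, place $(v,0)$ at distance $1/2$ from $v$. All other distinct pairs are at distance $1$. The triangle inequality is automatic.

An optimal coupling leaves the mass at $*$ in place and solves an assignment problem on the rest. Each $v\in V^-\setminus S$ has the private close partner $(v,0)$, so the largest matching of close pairs has size $|V^-\setminus S|+\nu(S)$. Hence
$$\mathrm{OT}_c(p,q)=\theta\Big(1-\frac{|V^-\setminus S|+\nu(S)}{2|V|}\Big).$$

**The order.** Let $(u,1)\prec(v,0)$ for each edge $uv$ as above. This pair is violated exactly when $u,v\in S$. By (5),
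$$\mathrm{Mon}_\prec(p)=\theta\,\nu(S)/|V|.$$

**Separation.** Let $f$ be either property, and let $m_b$ be its mean under hypothesis $b$. The mean of $|V^-\setminus S|$ does not depend on $b$, so
$$\delta:=|m_1-m_0|\ge\theta e^{-C_1L}/2.$$
Also, $f$ is an average of $r$ independent variables in $[0,\theta]$. Since $e^{C_1L}=k^{o(1)}$, we have $\mathbb E_b|f-m_b|\le\theta/\sqrt r\le\delta/8$.

**Indistinguishability.** Draw $\mathrm{Poi}(20n)$ samples from $p$. The numbers landing in the sets $\{v\}\times\{0,1\}$ are independent Poisson variables with mean $20n\theta/|V|\le\gamma$, and they are independent of $S$. This sample can therefore be simulated from a $\gamma$-view. Its two laws are within $rk^{-2}\le1/k$ in total variation.

By Chebyshev's inequality, the sample has fewer than $n$ points with probability at most $0.06$. The two laws of a sample of size $n$ are thus within $1/k+0.12\le1/4$.

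For any estimator, it follows that $\sum_b\mathbb E_b|\hat f-m_b|\ge3\delta/4$, and so $\sum_b\mathbb E_b|\hat f-f|\ge\delta/2$. Its worst-case error is at least $\delta/4\ge e^{-C(h+1)}$. ∎

### D.2 Upper bounds in Theorems 1 and 2

Fix an integer $K\ge1$, and set
$$t=\frac kn,\qquad n'=K^2k,\qquad\gamma_0=\frac n{4n'},\qquad B=\lceil K^2/\gamma_0\rceil,\qquad P=\lceil CtK^4\rceil,$$
with $C$ large. Since $\exp^{(j)}(t)\ge2^jt$, there is an absolute $C'$ such that $h(k,n)>C'K^2$ implies both $k\ge\exp^{(3K^2+3)}(P)$ and $n\ge K$. We achieve error $O(1/K)$ under this condition. Taking the largest admissible $K$ then proves the upper bounds, which are trivial if no $K$ is admissible. All estimates are clipped to $[0,2]$.

**Simulating looks.** Consider a virtual sample of size $\mathrm{Poi}(n')$ from $p$, with histogram $X$. Then $\mathbb E\|X-n'p\|_1\le\sqrt{kn'}=n'/K$.

Assign each virtual point to a *pilot* with probability $\gamma_0$, and to each of $P^{16}$ looks with probability $P^{-17}$, all independently. The number of points assigned anywhere is Poisson with mean at most $2\gamma_0n'=n/2$. We can generate the assignments first and fill these points with real samples. This fails with probability at most $2/n$.

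**Large counts.** Let $Y_i$ be the pilot count of symbol $i$ divided by $\gamma_0$. Set
$$\tilde X_i=\begin{cases}\lceil Y_i\rceil,&Y_i>B,\\ \min(X_i,B),&Y_i\le B.\end{cases}$$
Given the pilot, $\tilde X_i$ is either known or equal to the label $x_i$. Moreover,
$$|\tilde X_i-X_i|\le|Y_i-X_i|\,\mathbf 1\{\max(X_i,Y_i)>B\}+Y_i/B.$$
Condition on $X$. If $X_i\ge B/2$, the first term has mean at most $\sqrt{X_i/\gamma_0}\le2X_i/K$. Otherwise its mean is at most $(2/B)\operatorname{Var}Y_i\le2X_i/K$. The second term has mean at most $X_i/K$. Therefore
$$\mathbb E\|\tilde X-n'p\|_1\le4n'/K.\tag{6}$$

For transport, construct $Y'$ and $\tilde X'$ from $q$ in the same way. Output zero if a simulation fails, or if $\|Y\|_1$ or $\|Y'\|_1$ exceeds $Kn'$. This has probability $O(1/K)$. Otherwise, condition on the virtual histograms and the pilots and proceed as follows.

**Transport.** For each symbol $i$, create $\max(B,\lceil Y_i\rceil)$ left vertices, of which the first $\tilde X_i$ are present. Create right vertices from $\tilde X'$ likewise. Join the copies of $i$ and $j$ with weight $1-c_{ij}$. Theorem 5 applies with $2k$ labels, and $\nu(S)\le\|\tilde X\|_1$.

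Here $\mathrm{OPT}$ is the maximum of $\sum_{ij}(1-c_{ij})\pi_{ij}$ over $\pi\ge0$ with marginals at most $\tilde X$ and $\tilde X'$. This value is $1$-Lipschitz in the capacities under $\ell_1$. At capacities $(n'p,n'q)$ it equals $n'(1-\mathrm{OT}_c(p,q))$. By (6), the estimate $1-\widehat{\mathrm{OPT}}/n'$ has expected error $O(1/K)$.

**Monotonicity.** By (5), $\mathrm{Mon}_\prec(\tilde X)=\sum_{j\ge1}\nu_j(\tilde X)$. The terms with $j>B$ are determined by the pilot and can be computed exactly.

For $j\le B$, create a vertex $(i,j,+)$ that is present when $\tilde X_i\ge j$, and a vertex $(i,j,-)$ that is present when $\tilde X_i<j$. Join $(u,j,+)$ to $(v,j,-)$ with weight $1$ whenever $u\prec v$. Then
$$\mathrm{OPT}=\nu(S)=\sum_{j\le B}\nu_j(\tilde X)\le\|\tilde X\|_1,$$
and Theorem 5 applies. The function $\mathrm{Mon}_\prec$ is homogeneous and $1$-Lipschitz. Adding the known terms and dividing by $n'$ gives expected error $O(1/K)$, again by (6). ∎

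### D.3 Proof of Theorem 3

For each $j\ge1$, take the metric space from the lower bound of Theorem 1 with $k=n=2^j$, and scale it by $2^{-j/d}$. Glue these spaces and a unit $d$-cube at one common point, measuring distances between different pieces through that point. The result is compact.

At radius $r$, one ball covers all finite pieces with $2^{-j/d}\le r$. The other finite pieces contain $O(r^{-d})$ points in total. Together with the cube, this gives covering numbers $\Theta(r^{-d})$.

Given $n$, choose $j\ge1$ with $n\le2^j\le2n$. On distributions supported in the $j$th piece, even $2^j$ samples leave error at least $2^{-j/d}e^{-C(\log^*2^j+1)}$. ∎

## References

[1] G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.

[2] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

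[3] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inf. Theory, 2018.

[4] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. NeurIPS, 2019.

[5] K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. arXiv:0904.0292.

[6] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

[7] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. COLT, 2019.

[8] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[9] R. Špalek. A dual polynomial for OR. arXiv preprint, 2008.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. STOC, 2002.

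[11] M. Kapralov. Better bounds for matchings in the streaming model. SODA, 2013.

[12] N. Nisan and A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci., 1994.

[13] Y. Hao, A. Orlitsky, A. T. Suresh and Y. Wu. Data amplification: a unified and competitive approach to property estimation. NeurIPS, 2018.

[14] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

[15] A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[16] S. Bhattacharya, M. Henzinger and G. Italiano. Deterministic fully dynamic data structures for vertex cover and matching. SODA, 2015.

[17] K. J. Ahn and S. Guha. Linear programming in the semi-streaming model with application to the maximum matching problem. ICALP, 2011.

[18] M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoret. Comput. Sci., 2007.

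[19] S. Behnezhad, M. Derakhshan and M. Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. STOC, 2020.

[20] P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. STOC, 2014.
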